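# Optimal Update Timing for the Age of Positioning with Fixed-Duration Hops

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Age of Positioning (AoP) is the time-averaged squared position error caused by stale updates. It was introduced for a random waypoint agent that reports at its waypoints. We ask when along its path the agent should report. We consider hops of fixed duration, one first come first served queue, and update times chosen in advance. For any service law, delaying all waypoint updates by the same fraction of a hop strictly lowers a finite steady-state AoP. We then determine the minimum AoP over all schedules of a given rate, for constant service times at every stable rate and for bounded random service times below an explicit rate. In these cases, below one update per hop, an optimal schedule avoids the waypoints and the minimum has a corner at every rational rate. If updates are priced, an interior optimum in this range is a rational rate for all prices outside a set of Hausdorff dimension zero. Finally, with constant service, keeping the server always busy is optimal only for a locally finite set of rational service times.

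## I. Introduction

The Age of Information (AoI) measures how long ago the freshest delivered update was generated [2], [3]. For constant service times its optimal control is simple. Equally spaced updates are best among renewal arrivals of a given rate [4]. If the rate is free, every nondecreasing penalty of the age is minimized by the *zero-wait* rule, which generates an update as soon as the previous one is delivered [5]. Random service times and rate constraints are treated in [6], and samplers that watch the signal in [7].

Hussain, Emenonye, Buehrer and Dhillon [1] introduced the AoP for an agent following the random waypoint (RWP) model. Their agent generates updates at waypoints and sends each with a polling probability $p$. They evaluated the AoP for four queues and optimized $p$ numerically. Their model has a feature that age penalties lack: the error depends on where in a hop an update was taken, as well as on its age. We therefore ask whether the waypoints are the right moments to report, and if not, which moments are. We are not aware of earlier work on this question.

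The closest scheduling results are those of Hajek [8] on admission to a queue and of Dance and Silander [9] on costly observations of a time series. Both lead to balanced patterns on a given sequence of decision instants. Here the instants are continuous variables, and the problem becomes a Frenkel–Kontorova chain. We borrow the ordering and splicing arguments of that theory [10], [11] and the least-minimizer device of [12]. Corners at rational rotation numbers were studied by Mather [11]. Complete devil's staircases, and their link with exponentially decaying influence along a chain, are due to Aubry [13]. Appendix-D uses a sub-action, a standard tool of ergodic optimization [14]. Our cost is not smooth and the queue imposes a hard constraint, so we prove what we need directly.

*Contributions*: For fixed-duration hops, we show that the waypoint is the worst common offset for the updates (Theorem 1). For constant or bounded service times, in the ranges of rates given in Section II-B, we find the minimum AoP and an optimal schedule (Theorem 2). Below one update per hop, we prove that the optimal rate is a complete devil's staircase in the price of an update (Theorem 3). For constant service, we show that zero-wait updating is suboptimal except at isolated service times (Theorem 4), although the sampler never sees the signal.

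## II. System Model and Preliminaries

### A. Random Waypoint Mobility Model

We take the hop duration as the unit of time, so the waypoints are the integers and hop $j$ is $[j,j+1)$. The agent has speed $v$ and independent uniform headings. As in [1], the server either holds the latest delivered position (motion agnostic mode) or extends it by dead reckoning.

In both modes the error grows during hop $j$ at a constant vector rate $v\xi_j$. The $\xi_j$ are independent, with mean zero and $\mathbb E|\xi_j|^2=\kappa$. An update generated at time $a$ and used at time $t$ therefore has excess mean squared error $\kappa v^2\psi(a,t)$, where

$$\psi(a,t)=\sum_{j}\big|[a,t]\cap[j,j+1)\big|^2. \tag{1}$$

We set $\kappa v^2=1$. The function $\psi$ is nonincreasing in $a$ and vanishes for $t\le a$.

Let $\{t\}$ be the fractional part of $t$, which we call its *phase*. Put $g(t)=\{t\}(1-\{t\})$, whose mean is $1/6$. Checking separately whether $a$ and $t$ lie in the same hop gives, for $t\ge a$,

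$$\psi(a,t)=t-a-g(t)-g(a)+2\{a\}\,(\lfloor a\rfloor+1-t)_+ . \tag{2}$$

### B. Queuing Model

A *schedule* of rate $p$ is a deterministic sequence $0\le a_0\le a_1\le\cdots$ with $a_n/n\to\tau=1/p\in(0,\infty)$. The polling rule of [1] is a schedule once its coin flips are fixed.

Update $i$ enters a first come first served queue and is delivered at $d_i=\max(a_i,d_{i-1})+S_i$, with $d_{-1}=0$. The service times $S_i$ are i.i.d. copies of $S$, independent of the motion. Put $a(t)=a_i$ on $[d_i,d_{i+1})$, and $a(t)=a_0$ before $d_0$. Then

$$\mathrm{AoP}=\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\,\mathbb E\int_0^{\mathcal T}\psi(a(t),t)\,dt. \tag{3}$$

We optimize (3) in two service models. Each has a minimum gap $\sigma$, used in (6) below.

- **(B) Bounded service:** $0\le S\le n_0$ for an integer $n_0\ge1$. The rates are $p\le1/n_0$, and $\sigma=0$.
- **(D) Deterministic service:** $S=s>0$. The rates are $p<1/s$, and $\sigma=s$.

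The D/D/1 system of [1] has $s<1$ and $p\le1$, so it belongs to both models.

## III. Minimum Age of Positioning

### A. Leaving the waypoints

**Theorem 1.** *Let the service law be arbitrary, and let waypoints be polled at rate $p$ by a stationary ergodic rule independent of the motion and the service times. Suppose the queue is in steady state, with finite average AoI $\Delta$ and system time $T$. If each update is instead generated a time $u\in[0,1)$ after its waypoint, then*

$$\mathrm{AoP}(u)=\Delta-\tfrac16-u(1-u)+pu\,\mathbb E\big[(1-u-T)_+^2\big]. \tag{4}$$

*In particular, $\mathrm{AoP}(u)\le \mathrm{AoP}(0)-u^2(1-u)$.*

*Proof.* See Appendix-A.

Thus $u=2/3$ saves at least $4/27$ in both the D/D/1 and the D/M/1 system of [1], at unchanged rate and AoI.

### B. Optimal schedules

For $a\le b$, define the cost of two consecutive updates by

$$H(a,b)=\mathbb E\int_{a+S}^{b+S}\psi(a,t)\,dt. \tag{5}$$

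For rational $m/q>\sigma$, put

$$\beta\Big(\frac mq\Big)=\frac1q\min\Big\{\sum_{i=0}^{q-1}H(a_i,a_{i+1}) : a_q=a_0+m,\ a_{i+1}-a_i\ge\sigma\Big\}. \tag{6}$$

**Theorem 2.** *In models (B) and (D), $\beta$ is well defined and extends to a convex function on $(\sigma,\infty)$. At each rate $p=1/\tau$ of the model, the minimum AoP over all schedules is*

$$A(p)=p\,\beta(1/p).$$

*It is attained by a schedule $a_i=U(i\tau)$ in which no update waits, where $U$ is nondecreasing and $U(t+1)=U(t)+1$. If $p\le1$, this schedule can be chosen so that:*

1. *update $i$ lies in hop $\lfloor i\tau\rfloor$;*
2. *the phases are bounded away from $0$ and $1$, and in model (B) they lie in $[1/4,\,17/20]$.*

*Proof.* See Appendix-B.

Let $p_0=1/n_0$ in model (B) and $p_0=\min(1,1/s)$ in model (D).

**Theorem 3.** *In both models, $A$ is strictly convex on $(0,p_0)$ and has the following properties there.*

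1. *For each compact subinterval there are $c,\theta\in(0,1)$ and $C<\infty$ such that every reduced fraction $p=q/m$ in it satisfies*
$$c^q\le A'(p+)-A'(p-)\le C\theta^q. \tag{7}$$
2. *The derivative $A'$ increases only through these jumps.*
3. *For each price $\omega>-A'(p_0-)$, the function $A(p)+\omega p$ has a unique minimizer $p(\omega)\in(0,p_0)$. Every rational rate is the minimizer on an interval of prices of positive length. The prices with irrational $p(\omega)$ form a set of Hausdorff dimension zero.*

*Proof.* See Appendix-C.

For almost every such price, the agent should therefore repeat a fixed pattern of $q$ updates every $m$ hops. The minimum AoI with constant service is, by comparison, the smooth function $s+1/(2p)$.

The last result concerns free updates and allows $p>1$. A zero-wait schedule has the form $a_i=a_0+is$, with any $a_0$.

**Theorem 4.** *Let $\mathcal Z$ be the set of constant service times $s>0$ for which some zero-wait schedule has the least AoP among schedules of all rates. Then $\mathcal Z$ contains the positive integers, consists of rationals, and is finite in every compact subinterval of $(0,\infty)$. If $s$ is irrational, the slope of $A$ tends to $+\infty$ as $p\uparrow1/s$.*

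*Proof.* See Appendix-D.

## IV. Numerical Results

Take $S=0$. Let $x_i=1-\{a_i\}$ and $w_i=\lfloor(i+1)\tau\rfloor-\lfloor i\tau\rfloor$. The optimality condition (13) below becomes

$$x_i=\frac{w_{i-1}+x_{i-1}^2}{2(w_i+1-x_{i+1})}. \tag{8}$$

Steps 1 and 2 of Appendix-C show that (8) has only one periodic solution with $0<x_i\le3/4$ and all gaps at least $1$. For $p=1/m$ it is $x_i=(m+1-\sqrt{m^2-m+1})/3$.

The table compares the optimum with the random polling of [1], whose AoP is $1/p-2/3$. It also lists the best choice of waypoints, which uses gaps $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$.

| $p$ | Random polling | Best waypoints | $A(p)$ | Optimal phases |
|---|---|---|---|---|
| $1$ | 0.333 | 0.333 | 0.185 | 0.667 |
| $2/3$ | 0.833 | 0.667 | 0.442 | 0.393, 0.714 |
| $1/2$ | 1.333 | 0.833 | 0.641 | 0.577 |
| $1/3$ | 2.333 | 1.333 | 1.123 | 0.549 |

At $p=1$, timing alone lowers the AoP from $1/3$ to $5/27$, a reduction of 44%.

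To illustrate Theorem 4, take $s=1.9$. The best zero-wait schedule has AoP $2.516$. Reporting at the middle of every second hop leaves the server idle 5% of the time and gives $2.483$.

## V. Conclusions

An RWP agent with fixed-duration hops should report between its waypoints. In the two service models considered, the optimal schedule below one update per hop locks to the hop clock for almost every price. With constant service, the benefit of good phases is generally worth some server idle time.

We have not determined the optimum for exponential service, where only Theorem 1 applies, or for random hop durations. We also leave open whether Theorem 3 holds for $p>1$. Samplers that react to the realized headings, and estimators other than those of [1], are outside our model.

## Appendix-A

Delaying all updates by $u$ delays all deliveries by $u$, so $\Delta$ is unchanged. The first three terms of (2) therefore average to $\Delta-1/6-u(1-u)$.

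An update generated at $k+u$ is used from time $k+u+T$ until a time no earlier than $k+1$. Over this interval the last term of (2) integrates to $u(1-u-T)_+^2$. This proves (4). The inequality follows from $p\le1$ and $T\ge0$. ∎

## Appendix-B

Call a sequence *admissible* if its gaps are at least $\sigma$. For positive integers $M,Q$ with $M/Q>\sigma$, let $\mathcal P(M,Q)$ be the set of two-sided admissible sequences with $a_{i+Q}=a_i+M$. Their *cost* is $\sum_{i=0}^{Q-1}H(a_i,a_{i+1})$. A *translate* of $a$ is $(a_{i+j}-l)_i$, with $j,l$ integers.

**Step 1: Periodic minimizers.** The function $H$ is continuous and $H(a+1,b+1)=H(a,b)$, so minimizers exist. Since $\psi$ is nonincreasing in its first argument,

$$H(a,b)+H(a',b')\le H(a,b')+H(a',b)\qquad(a\le a'\le b\le b'). \tag{9}$$

The pointwise minimum and maximum of two minimizers are admissible. By (9) they are again minimizers.

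Let $\tau=M/Q=m/q$, the last fraction reduced. Among the minimizers with $a_i\ge i\tau$ for all $i$, choose one with least $\sum_{i=0}^{Q-1}a_i$. If $j\tau\ge l$, the translate $(a_{i+j}-l)_i$ is another such minimizer, and so is its minimum with $a$. Hence $a_{i+j}-l\ge a_i$ for all $i$.

It follows that $U(i\tau+l)=a_i+l$ defines a nondecreasing function on $q^{-1}\mathbb Z$, with $U(t+1)=U(t)+1$. In particular $a\in\mathcal P(m,q)$, so (6) depends only on the value of the fraction. Also,

$$\lfloor j\tau\rfloor\le a_{i+j}-a_i\le\lceil j\tau\rceil. \tag{10}$$

We call $a$ and its translates *ordered minimizers* of spacing $\tau$. Choose the translate for which $0$ is the first point with $U\ge0$, and extend $U$ to a right-continuous step function. Then $\lfloor U(t)\rfloor=\lfloor t\rfloor$ and

$$\beta(\tau)=\int_0^1H(U(t),U(t+\tau))\,dt.$$

**Step 2: Convexity.** Take minimizers $a\in\mathcal P(M,Q)$ and $a'\in\mathcal P(M',Q')$ with $M/Q>M'/Q'$. Some $j$ satisfies $a_j\le a'_j$ and $a_{j+1}>a'_{j+1}$. The string

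$$a_{j-Q+1},\dots,a_j,\ a'_{j+1},\dots,a'_{j+Q'} \tag{11}$$

is one period of a sequence in $\mathcal P(M+M',Q+Q')$. Up to integer shifts, its only new consecutive pairs are $(a_j,a'_{j+1})$ and $(a'_j,a_{j+1})$. By (9), its cost is at most $Q\beta(M/Q)+Q'\beta(M'/Q')$.

Both periods may be replaced by arbitrary multiples. Thus $\beta$ is convex on the rationals, and it extends to a continuous convex function on $(\sigma,\infty)$.

**Step 3: Lower bound.** In model (D), replace $a_i$ by $d_i-s=\max_{j\le i}\{a_j+(i-j)s\}$. This keeps the delivery times, does not increase the error, and makes the schedule admissible. It also keeps the rate, because $\tau>s$. In model (B) every schedule is admissible.

By telescoping,

$$\psi(a(t),t)=\sum_{i\ge1}\mathbf 1\{t<d_i\}\,[\psi(a_{i-1},t)-\psi(a_i,t)].$$

Each bracket is nonnegative, and $d_i\ge a_i+S_i$. The expected integral of the $i$th bracket up to $a_i+S_i$ is $H(a_{i-1},a_i)+I(a_{i-1})-I(a_i)$, where $I(a)=\mathbb E\int_a^{a+S}\psi(a,t)\,dt$ is bounded. So for $\mathcal T=a_n+\sup S$, the expected integral in (3) is at least $\sum_{i<n}H(a_i,a_{i+1})-O(1)$.

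Put $M=\lceil a_n-a_0+\sigma\rceil$. Appending $a_0+M$ to $a_0,\dots,a_n$ closes a period of a sequence in $\mathcal P(M,n+1)$, at bounded extra cost. The sum is therefore at least $(n+1)\beta(M/(n+1))-O(1)$. Hence $\mathrm{AoP}\ge\beta(\tau)/\tau$.

**Step 4: Distance from the waypoints.** For $p\le1$, constant service with $s\le1$ is a case of (B). So in this step and in Appendix-C, we take $s>1$ in model (D).

Fix a compact interval $K$, contained in $[n_0,\infty)$ for (B) and in $(s,\infty)$ for (D). Consider ordered minimizers with spacing in $K$. Their gaps are bounded and at least $1$. Constants may depend on $K$ and the service law, but not on $q$.

For a time $a$, write $x=1-\{a\}$. Put $r(x)=\mathbb E(x-S)_+^2$ and $R(a)=(1-x)r(x)$, and define

$$L(a,b)=\tfrac12(b-a)^2-(b-a)g(a)+R(a).$$

Integrating (2) gives

$$H(a,b)\le L(a,b)+(\mathbb ES-\tfrac16)(b-a)+G(a)-G(b), \tag{12}$$

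with equality if $b-a\ge1$. Here $G(a)=\mathbb E\int_0^{a+S}(g(t)-\frac16)\,dt$ is $1$-periodic. An ordered minimizer thus also minimizes $\sum L$ over every multiple of its period. In particular, no admissible change of finitely many points lowers $\sum L$.

Inside a hop, $R'(a)=\varrho(x)$, where

$$\varrho(x)=\mathbb E[Y(Y-2+2x)],\qquad Y=(x-S)_+.$$

The function $\varrho$ is Lipschitz and vanishes in model (D). Since $0\le Y\le x$,

$$-2x(1-x)\le\varrho(x)\le x(3x-2)_+,\qquad \varrho'(x)\le(6x-2)_+\ \text{ a.e.}$$

With $X=b-a$, we have $\partial_bL=X-g(a)$ and $\partial_aL=g(a)-2xX+\varrho(x)$. As $a$ increases through a waypoint, $\partial_aL$ drops by $2X-r(1)\ge2X-1$.

Let $\eta=\min\{\frac14,\frac12(\min K-\sigma)\}$ and $\ell=\lceil1/\eta\rceil$. Call a gap *loose* if it is at least $\sigma+\eta$. By (10), any $\ell$ consecutive gaps include a loose one.

A *slide* moves all points between two loose gaps, at most $2\ell$ indices apart, by the same amount $t$, with $|t|\le\eta$. It is admissible and keeps all gaps at least $3/4$. Let $\phi(t)$ be the resulting change in $\sum L$. For a constant $C_0>0$, the function $\phi(t)-C_0t^2$ is concave. Its derivative drops by at least $1/2$ whenever a moved point crosses a waypoint.

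For an ordered minimizer, $\phi$ is minimal at $0$. It is therefore differentiable there, with $\phi'(0)=0$, and no point is at a waypoint. Put $t_1=\min\{\eta,1/(4C_0)\}$. If a point is at distance $d<t_1$ from a waypoint, sliding it by $t_1$ in that direction gives $0\le C_0t_1^2-(t_1-d)/2$. So every point is at distance at least $\epsilon=t_1/2$ from the waypoints.

Write $k_i=\lfloor a_i\rfloor$, $w_i=k_{i+1}-k_i$ and $x_i=1-\{a_i\}$. The gaps are $X_i=a_{i+1}-a_i=w_i+x_i-x_{i+1}$. The objective is differentiable at the minimizer and the constraints are linear. Hence there are multipliers $\nu_i\ge0$, vanishing when $X_i>\sigma$, such that

$$\begin{aligned}\nu_{i-1}-\nu_i=F_i&:=X_{i-1}-g(a_{i-1})+g(a_i)-2x_iX_i+\varrho(x_i)\\&=w_{i-1}+x_{i-1}^2-3x_i^2-2x_i(w_i-x_{i+1})+\varrho(x_i).\end{aligned} \tag{13}$$

Here $F_i$ is the derivative of $\sum L$ with respect to $a_i$. In model (B), all $\nu_i$ vanish.

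**Step 5: Explicit phase bounds in model (B).** Suppose some point has phase $u\in(0,1/4)$, and translate so that $a_i=u$. We reflect it to $-u$, which is admissible. As a function of this point $y$, the objective $\sum L$ is

$$\Phi(y)=y^2-(a_{i+1}-y)g(y)+R(y)+\text{an affine function}.$$

Since $\Phi'(u)=0$, the change equals

$$\Phi(-u)-\Phi(u)+2u\Phi'(u)=4u^2-2u(1-2u)X_i+\mathbb E\big[(1-u)(u-S)_+^2+uZ(Z-4u)\big],$$

where $Z=(1-u-S)_+$. The quantity in brackets is convex in $S$ on $[0,1-u]$. It equals $u(1-u)(1-4u)$ at $S=0$ and vanishes for $S\ge1-u$. Using $X_i\ge1$, the change is at most $-u(1+u)(1-4u)<0$. This contradicts minimality, so $x_i\le3/4$.

For the other side, (13) and the lower bound on $\varrho$ give $x_i(2X_i+1)\ge X_{i-1}-1/4$. With $n=\lfloor\tau\rfloor$, (10) yields $x_i\ge(n-\frac14)/(2n+3)\ge3/20$.

**Step 6: Attainment.** The gaps of an ordered minimizer are at least $n_0$ in (B), by (10), and at least $s$ in (D). No update waits, so its AoP is $\beta(\tau)/\tau$.

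For irrational $\tau$, take rationals $\tau_n\to\tau$. By Helly's selection theorem, a subsequence of the corresponding $U_n$ converges to a right-continuous monotone $U$ at its continuity points. The gap and phase bounds pass to the limit, first almost everywhere and then everywhere by right-continuity. The integral formula of Step 1 passes to the limit by dominated convergence. Its integrand is periodic and Riemann integrable. Weyl's equidistribution theorem now shows that $a_i=U(i\tau)$ has AoP $\beta(\tau)/\tau$. ∎

## Appendix-C

We keep the setting of Appendix-B, Step 4. For two ordered minimizers $a,a'$, put $z_i=a_i-a_i'$. If $X_i>X_i'$ then $\nu_i=0$, and if $X_i<X_i'$ then $\nu_i'=0$. Hence

$$(z_{i+1}-z_i)(\nu_i'-\nu_i)\ge0. \tag{14}$$

**Step 1: Diagonal dominance.** From (13), $\partial F_i/\partial a_{i-1}=-2x_{i-1}$ and $\partial F_i/\partial a_{i+1}=-2x_i$. The sum of the three partial derivatives of $F_i$ is

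$$\Gamma_i=2(X_i+x_i-x_{i-1})-\varrho'(x_i).$$

We claim that $\Gamma_i\ge\gamma$ for a constant $\gamma>0$. In model (D), take $\gamma=2(s-1)$. In model (B),

$$\Gamma_i\ge2\min\{X_i+x_i-x_{i-1},\ w_i+1-x_{i-1}-x_i-x_{i+1}\}. \tag{15}$$

Since all $x_j\le3/4$, the first entry is at least $1/4$. So is the second if $w_i\ge2$.

Suppose some $w_i=1$, so that all $w_j\in\{1,2\}$. By (13) and the upper bound on $\varrho$,

$$x_j\big[\min(3x_j,2)+2w_j-2x_{j+1}\big]\le w_{j-1}+\tfrac9{16}.$$

Call $j$ *exceptional* if $(w_{j-1},w_j)=(2,1)$. Let $y=x_j$ be the largest value at a nonexceptional index. There are two cases.

- If $w_j=2$, then $y[\min(3y,2)+\frac52]\le\frac{41}{16}$.
- If $w_j=w_{j-1}=1$, then $j+1$ is nonexceptional, so $y[\min(3y,2)+2-2y]\le\frac{25}{16}$.

Both left sides increase on $[0,3/4]$, and both inequalities fail at $y=0.61$. Thus $y<0.61$.

When $w_i=1$, at most one of $i-1,i,i+1$ is exceptional. Therefore $x_{i-1}+x_i+x_{i+1}\le1.97$, and $\gamma=0.06$ works.

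The lower bounds just used are concave in $x$. They therefore also hold on the segment joining two ordered minimizers, wherever the two use the same hops.

**Step 2: Exponential decay.** We show that there are $C<\infty$ and $\theta<1$ such that

$$k_i=k_i'\ \text{ for all }|i|\le n\quad\Longrightarrow\quad|z_0|\le C\theta^n. \tag{16}$$

Put $J_i=(x_i+x_i')(z_{i+1}-z_i)+\nu_i'-\nu_i$. Subtract the two copies of (13) and integrate the derivatives along the segment from $a'$ to $a$. This gives

$$J_i-J_{i-1}=\gamma_iz_i,\qquad\gamma_i\ge\gamma,\qquad|i|<n.$$

By (14), $J_i\ge0$ implies $z_{i+1}\ge z_i$, and $J_i\le0$ implies $z_{i+1}\le z_i$.

We may assume $z_0>0$. Then $J_0\ge\gamma z_0/2$ or $J_{-1}\le-\gamma z_0/2$. In the first case, induction gives $z_{i+1}\ge z_i$ and $J_i\ge\gamma z_i/2$ for $0\le i<n$. At each loose gap of $a'$ we have $\nu_i'=0$, so $z_{i+1}\ge(1+\gamma/4)z_i$. Since $z_n<1$, it follows that $z_0\le(1+\gamma/4)^{-\lfloor n/\ell\rfloor}$. In the second case the same argument runs leftward, using the loose gaps of $a$. This proves (16).

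**Step 3: The slope changes only at rationals.** Take $K$ with rational endpoints, inside $(1/p_0,\infty)$. Let $\mathcal F_n$ be the set of fractions in $K$ with denominator at most $n$. We take $n$ large enough that it contains both endpoints. The constants $C$ and $\theta<1$ may change from line to line.

For rational $\tau$, consider the words $(w_i,\dots,w_{i+n-1})$ of an ordered minimizer with $k_i=\lfloor i\tau\rfloor$. The frequency $\pi_W(\tau)$ of a word $W$ is the measure of those $t\in[0,1)$ for which $(\lfloor t+j\tau\rfloor)_{j=0}^n$ has increments $W$. These sets are cut out by the points $-j\tau \bmod 1$, for $0\le j\le n$. On a component of $K\setminus\mathcal F_n$, these points move affinely and never meet. So each $\pi_W$ is affine on that component.

For each word $W$, fix one occurrence and let $H_W$ be the value of $H$ on its middle pair. By (16) and the Lipschitz continuity of $H$ on bounded gaps, every other occurrence gives a value within $C\theta^n$ of $H_W$. Hence

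$$\Big|\beta(\tau)-\sum_W\pi_W(\tau)H_W\Big|\le C\theta^n.$$

By continuity, $\beta$ is within $C\theta^n$ of an affine function on each component.

Let $\mu=d\beta'$ be the second-derivative measure of $\beta$. Suppose a convex function is within $e$ of an affine function on an interval. At distance at least $d$ from the ends, their slopes then differ by at most $2e/d$. Let $\mathcal N_n$ be the $\theta^{n/2}$-neighborhood of $\mathcal F_n$. There are $O(n^2)$ components, so

$$\mu(K\setminus\mathcal N_n)\le Cn^2\theta^{n/2}.$$

Suppose a point lies in $\mathcal N_n$ for all $n\ge N$, with $N$ large. Its nearest elements of $\mathcal F_n$ and $\mathcal F_{n+1}$ differ by at most $2\theta^{n/2}<(n+1)^{-2}$, so they coincide. The point therefore belongs to $\mathcal F_N$. Summing over $n\ge N$ gives, with new constants,

$$\mu(K\setminus\mathcal F_N)\le C\theta^N. \tag{17}$$

Thus $\mu$ is carried by the rationals, and its mass at a reduced fraction $m/q$ is at most $C\theta^q$.

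**Step 4: Every rational is a corner.** Let $\tau=m/q$ be interior to $K$, and put $\tau_\pm=\tau\pm1/(Nq)$ with $N$ large. Take ordered minimizers $a$ of spacing $\tau_+$ and $a'$ of spacing $\tau_-$. Some index has $k_{i+q}-k_i=m+1$, and some index has $k'_{i+q}-k'_i=m-1$. After translating each sequence, we may assume

$$k_0=0,\qquad k_q=m+1,\qquad k_0'=1,\qquad k_q'=m.$$

Then $z_0<0$ and $z_q\ge2\epsilon$. Choose $j$ with $0\le j<q$ and $z_j\le0<z_{j+1}$.

We first show that this crossing is not too shallow. Put $\Lambda_i=|z_i|+|z_{i+1}|+|\nu_i-\nu_i'|$. Both sequences stay $\epsilon$ away from the waypoints, so $|x_i-x_i'|\le|z_i|/(2\epsilon)$. Subtracting the two copies of the first line of (13) gives

$$\big|2x_i(z_{i+1}-z_i)+\nu_i'-\nu_i\big|\le C\Lambda_{i-1}.$$

By (14) there is no cancellation on the left, and $x_i\ge\epsilon$. Hence $\Lambda_i\le C\Lambda_{i-1}$ with some $C\ge1$. Since $\Lambda_{q-1}\ge2\epsilon$, we obtain $\Lambda_j\ge2\epsilon C^{-q}$.

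Now form the splice (11) at $j$, with $Q=Q'=Nq$. It has spacing $\tau$, gaps at least $1$, and cost at most $Nq[\beta(\tau_+)+\beta(\tau_-)]$. Slide the block between the last loose gap of $a$ before gap $j$ and the first loose gap of $a'$ after it. The multipliers in (13) telescope, and $\nu_j=0$ because $X_j>X'_j$. Therefore

$$\phi'(0)=2x_jz_{j+1}+\int_{a_j}^{a_j'}2(1-\{t\})\,dt+\nu_j'\ \ge\ \epsilon\Lambda_j.$$

For the inequality, the integrand has mean at least $x_j\ge\epsilon$ on the part of $[a_j,a'_j]$ in the first hop, and at least $1$ on each later part.

We have $\phi(t)\le\phi'(0)t+C_0t^2$ for $|t|\le\eta$. By (12), a suitable negative $t$ therefore lowers the cost by at least $c^q$, where $c\in(0,1)$ is independent of $q$ and $N$. Consequently

$$Nq\,[\beta(\tau_+)+\beta(\tau_-)-2\beta(\tau)]\ge c^q.$$

Letting $N\to\infty$ gives $\mu(\{\tau\})\ge c^q$.

**Step 5: Conclusion.** We have $A'(p\pm)=\beta(\tau)-\tau\beta'(\tau\mp)$. So $dA'$ is the image of $\tau\,\mu(d\tau)$ under $\tau\mapsto1/\tau$. Steps 3 and 4 give parts 1 and 2. The corners are dense, which gives strict convexity.

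By (2), $A(p)\to\infty$ as $p\to0$. Hence $p(\omega)$ exists for $\omega>-A'(p_0-)$, and it is characterized by $-\omega\in[A'(p-),A'(p+)]$. By (7), each rational rate corresponds to an interval of prices.

By (17), the prices for which $1/p(\omega)$ is an irrational point of $K$ are covered, for every large $N$, by $O(N^2)$ intervals of length at most $C\theta^N$. This set has Hausdorff dimension zero. Countably many intervals $K$ exhaust $(1/p_0,\infty)$, which proves part 3. ∎

## Appendix-D

Here $s>0$ is arbitrary and $\sigma=s$. Put $f(a)=H(a,a+s)$ and $\bar f=\int_0^1f$. By (2), with $x=1-\{a\}$,

$$f(a)=\tfrac32s^2-\int_{a+s}^{a+2s}g(t)\,dt-s\,g(a)+(1-x)\big[(x-s)_+^2-(x-2s)_+^2\big].$$

Thus $f$ is periodic and Lipschitz, and $f'$ is Lipschitz on $(0,1)$. At the integers, $f'$ jumps by

$$-2s+\int_s^{2s}2(1-y)_+\,dy<0.$$

Integration by parts shows that $|k\,\widehat{f'}(k)|$ has a positive limit as $k\to\infty$, where the hat denotes a Fourier coefficient. Also,

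$$|H(a,a+s+e)-f(a)|\le Ce\qquad(0\le e\le2). \tag{18}$$

**Step 1: For irrational $s$, $\beta(s+)=\bar f$.** Take an ordered minimizer with spacing $\tau\in(s,s+1]$. The numbers $a_{i+j}-a_i-js$ are nonnegative for $j\ge0$, and their mean over $i$ is $j(\tau-s)$. By (10), (18) and the Lipschitz continuity of $f$,

$$|\beta(\tau)-\bar f|\le Cn(\tau-s)+\sup_a\Big|\frac1n\sum_{j=0}^{n-1}f(a+js)-\bar f\Big|.$$

Let $\tau\downarrow s$ and then $n\to\infty$. The supremum tends to zero by Weyl's theorem.

**Step 2: For irrational $s$, $\beta'(s+)=-\infty$.** Suppose not. Convexity then gives $\beta(\tau)\ge\bar f-C(\tau-s)$. Consider sequences with $a_{i+1}=a_i+s+e_i$ and idle times $e_i\in[0,1]$. By (18), there is $C_1$ such that every periodic one satisfies, over a period,

$$\sum_i\big[f(a_i)-\bar f+C_1e_i\big]\ge0.$$

Any finite string can be closed into a period with one more step. So the same sums over finite strings are uniformly bounded below. Let $V(a)$ be their infimum over strings starting at $a$, including the empty string. Then $V$ is bounded, periodic and upper semicontinuous, and

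$$V(a)\le f(a)-\bar f+C_1e+V(a+s+e)\qquad(0\le e\le1). \tag{19}$$

For $e=0$ the two sides have the same integral over a period. Hence

$$V(a)-V(a+s)=f(a)-\bar f\quad\text{a.e.} \tag{20}$$

Substituting (20) into (19), almost every $b$ satisfies $V(b)\le V(b+e)+C_1e$ for all $e\in[0,1]$. So $V(b)+C_1b$ agrees almost everywhere with a nondecreasing function. After a change on a null set, $V$ therefore has an almost everywhere derivative $V'$, which is periodic and integrable over a period.

Differentiating (20) almost everywhere and taking Fourier coefficients gives

$$(1-e^{2\pi\mathrm iks})\,\widehat{V'}(k)=\widehat{f'}(k).$$

By Dirichlet's approximation theorem, $|1-e^{2\pi\mathrm iks}|\le2\pi/k$ for infinitely many $k\ge1$. Along these $k$, the coefficients $\widehat{V'}(k)$ stay away from zero. This contradicts the Riemann–Lebesgue lemma. Hence $\beta'(s+)=-\infty$, and the slope $\beta-\tau\beta'$ of $A$ tends to $+\infty$.

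**Step 3: Local finiteness.** We claim that for every $s_0>0$, some periodic admissible schedule with spacing greater than $s_0$ has AoP below $\bar f/s_0$. For irrational $s_0$, this follows from Steps 1 and 2.

For a reduced fraction $s_0=m/q$, the function $a\mapsto q^{-1}\sum_{j=0}^{q-1}f(a+j/q)$ has mean $\bar f$. It has a kink, so it is not constant and is below $\bar f$ at some $a$. Start at that phase, run zero-wait for $Nq$ updates, idle for one hop, and repeat. For large $N$ this proves the claim.

Move this schedule slightly toward the equally spaced schedule of the same rate, so that all its gaps exceed $s_0$. By continuity, there are $\delta>0$ and a neighborhood of $s_0$ on which no update waits and the AoP is at most $\bar f/s-\delta$. Here $\bar f$ is computed at $s$.

A zero-wait schedule has AoP $\bar f/s$ if $s$ is irrational. If $s$ has denominator $q$, its AoP is a $q$-point Riemann sum for $\bar f/s$, and so is at least $\bar f/s-C/q$. Thus the neighborhood meets $\mathcal Z$ only in rationals with $q\le C/\delta$. Compactness gives the finiteness assertion.

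**Step 4: Integers.** Let $s$ be a positive integer. After the postponement in Appendix-B, Step 3, any schedule has gaps $X\ge s\ge1$. Then (12) is an equality, $R=0$, and $L\ge X(s/2-1/4)$. So every schedule has AoP at least $3s/2-5/12$. The zero-wait schedule $a_i=is+1/2$ attains this value. ∎
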